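# Non-contrastive Learning with Spectral Filters Does Not Come to Rest

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-contrastive learning can avoid collapse by applying a low-pass spectral filter to the online branch or a high-pass filter to the target branch. We ask whether such training has a useful stationary point, and show that on generic data it typically has none. With a standard smooth network, normalized outputs and the cosine loss, every stationary point has rank one or confines its targets to a quadric other than the sphere. With a deep linear network, the squared loss and any positive weight decay, every stationary point has rank at most one. We then determine what a linear encoder does instead. For regularized filters and small weight decay, almost every trajectory approaches a rigid rotation whose angular velocity solves an explicit linear equation. As a result, eigenspace alignment fails permanently, and averaging the weights collapses a full-rank representation. Under the squared loss, dividing the filter evenly between the branches is the only placement that removes the effect.

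## 1 Introduction

Methods such as BYOL (Grill et al., 2020) and SimSiam (Chen & He, 2021) learn from positive pairs alone, and rely on an asymmetry between two branches to prevent collapse. The Rank Differential Mechanism (RDM) of Zhuo et al. (2023) interprets this asymmetry as a spectral filter. It also gives a design rule: apply an increasing function of the feature correlation matrix to the online output, or a decreasing one to the target output. DirectPred (Tian et al., 2021) is one instance of the rule.

RDM rests on the hypothesis that the feature correlation and the positive-pair correlation share their eigenvectors, and it treats the two placements of the filter as equivalent. Its derivation of the hypothesis assumes isotropic data. Outside that model, a basic question comes before any discussion of stability:

> *Is there a non-collapsed state at which training with a spectral filter can stop?*

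A count of equations suggests that there may be none. Rotating a $k$-dimensional output preserves stationarity, so $\binom k2$ of the unknowns are redundant. In a gradient flow, the same symmetry makes $\binom k2$ of the equations redundant too. A detached filter keeps the symmetry but destroys the gradient structure, which can leave the equations overdetermined. Our contributions are as follows.

- **Non-degenerate stationary points generically do not exist.** Under the cosine loss, we prove this for nonlinear networks of any depth and width with normalized outputs. Under the squared loss with weight decay, a nonlinear network can escape only if the nonzero singular values of its last layer are exactly equal, and a deep linear network cannot escape at all.
- **Training ends in a rigid rotation.** For a linear encoder with small weight decay, we identify the attractor and its angular velocity. The misalignment of the two correlation matrices is exactly the torque that drives it.
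- **The placement of the filter matters.** With two features, the online and target placements rotate in opposite directions. Under the squared loss, only an even split removes the rotation.

## 2 Related Work

**Spectral Filters in Non-contrastive Learning.** Tian et al. (2021), Wang et al. (2021) and Halvagal et al. (2023) study predictors that are functions of the feature correlation. Their population dynamics are solved in models where the input and positive-pair correlations commute. Zhuo et al. (2023) introduce general monotone filters, including target filters. We study these updates on generic data.

**Equilibria of Stop-gradient Dynamics.** Ponce et al. (2026) prove that stop-gradient updates are generally not gradients, and describe the equilibria of linear encoders with a trained predictor. Arbel et al. (2026) prove convergence to equilibria in function space when the predictor is an optimal ridge regressor. De Melo Costa et al. (2026) analyze escape from the collapsed state. Appendix B gives a closer comparison.

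**Symmetry and Drift.** Gradient flow has no velocity along a symmetry of its loss (see Zhao et al., 2023), although sampling noise can cause rotational diffusion (Pashakhanloo & Koulakov, 2023). Field (1980) and Krupa (1990) developed the theory of deterministic drift along group orbits for equivariant vector fields. Our counting argument and local reduction come from their theory.

## 3 Misaligned Eigenspaces Exert a Torque

**Problem Setup.** Let $\mathcal X$ be a set of $n$ views. Positive pairs $(x,x^+)$ follow a symmetric matrix $P$ with positive entries summing to one, and $D=\operatorname{diag}(P\mathbf 1)$. "Almost every $P$" refers to Lebesgue measure on this set. The distributions produced by independent augmentations include an open subset of it.

The encoder has a body $f_\vartheta$ and a linear head $W$, with parameters $\theta=(\vartheta,W)$. Write $\nu(y)=y/\|y\|$ for $y\ne0$. The encoder is *plain* if $z_x=W^\top f_\vartheta(x)\in\mathbb R^k$, and *normalized* if $z_x=\nu(W^\top f_\vartheta(x))$. Let $Z\in\mathbb R^{n\times k}$ have rows $z_x$, and put
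$$C=Z^\top DZ,\qquad C_+=Z^\top PZ,\qquad N=W^\top W.$$
The *rank* of a state is the rank of $C$. We write $[A,B]=AB-BA$.

**Spectral Filters.** The online and target filters are smooth functions $g,h:(0,\infty)\to(0,\infty)$. They act through the detached matrices $G=g(C)$ and $H=h(C)$, whose values on $\ker C$ play no role. Define
$$\phi=g/h,\qquad a=gh.$$
RDM asks that $\phi$ be increasing. Its online designs have $h=1$, and its target designs have $g=1$ and $h(\lambda)=\lambda^{-p/2}$. In both cases, a strictly monotone filter makes $\phi$ and $a$ injective.

**Training Dynamics.** With $\operatorname{sg}$ denoting stop-gradient, the squared and cosine losses are
$$\tfrac12\mathbb E\|Gz_x-\operatorname{sg}(t_{x^+})\|^2\ \text{ with }t_x=Hz_x,\qquad -\mathbb E\,\nu(Gz_x)\cdot\operatorname{sg}(t_{x^+})\ \text{ with }t_x=\nu(Hz_x).$$
Their negative gradients in $Z$ are, respectively,
$$F=PZGH-DZG^2,\qquad F_x=\frac{G\Pi_x}{\|Gz_x\|}\sum_{x'}P_{xx'}t_{x'},\tag{1}$$
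where $\Pi_x$ projects onto $(Gz_x)^\perp$. With $J=\partial Z/\partial\theta$, training follows
$$\dot\theta=J^\top F-\nabla\Psi(\theta),\qquad \Psi(\theta)=\tfrac{\eta'}2\|\vartheta\|^2+\tfrac\eta2\|W\|_F^2,\qquad \eta,\eta'\ge0.\tag{2}$$
For the cosine loss we take $\eta=0$. Otherwise $\frac d{dt}\|W\|_F^2=-2\eta\|W\|_F^2$, and stationarity fails for a trivial reason.

A *rest state* is a zero of the right side of (2). Momentum, a finite step size and a moving-average target all leave the set of fixed points unchanged. Replacing $W$ by $WQ$, with $Q$ orthogonal, replaces $(Z,F)$ by $(ZQ,FQ)$ and preserves rest states.

The alignment hypothesis of RDM implies $[C_+,C]=0$. Our first result gives the failure of this identity a mechanical meaning.

**Theorem 1.** *Consider the squared loss and any plain encoder.*

1. *Along every trajectory, $W^\top\dot W-\dot W^\top W=[C_+,a(C)]$.*
2. *Suppose $C\succ0$ and the head rotates rigidly, that is, $\dot W=W\Omega$ with $\Omega$ antisymmetric. Then $\Omega$ is the unique solution of*
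$$a(C)N\,\Omega+\Omega\,Na(C)=\eta\,[N,a(C)].\tag{3}$$
*If $\Omega\ne0$, then $[C_+,C]\neq0$.*

With weight decay, a head can therefore rest only if its Gram matrix commutes with $a(C)$. Next we ask whether a network can arrange this.

## 4 The Rotation Mechanism of Spectral Filters

### 4.1 Rest States of General Networks Are Degenerate

In this subsection, the body is $C^1$ on an open parameter domain. We assume that the domain, the body and the filters are definable in the real exponential field. This covers power and logarithmic filters, and networks built from arithmetic, tanh, softplus, SiLU, softmax and layer normalization. It also covers ReLU networks on the open set where they are $C^1$.

**Definition 1 (General position).** A state is in *general position* if every polynomial of degree at most two on the span of the features that vanishes at all targets $t_x$ is zero (squared loss), or is a multiple of $\|t\|^2-1$ (cosine loss).

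Any $n\ge\binom{k+2}2$ generic features are in general position. Failure of this condition is a second-order form of dimensional collapse.

Let $\rho(\theta)$ be the dimension of the space of matrices $Y\in\operatorname{range}J$ in which every row $y_x$ is parallel to $z_x$. It counts the first-order ways in which the network can change the lengths of its features without turning any of them.

**Theorem 2.** *For almost every $P$, the following statements hold for rest states in general position with rank $r\ge2$.*

1. *With the cosine loss, a normalized encoder and injective $\phi$, no such state exists.*
2. *With the cosine loss, a plain encoder and injective $\phi$, every such state has $\rho\ge\binom r2-1$.*
3. *With the squared loss, a plain encoder, $\eta>0$ and injective $a$, all nonzero singular values of the head of such a state are equal.*

Part 1 needs no weight decay, and overparameterization does not help: the statement includes unconstrained features on the sphere. Part 2 concerns the population form of Algorithm 2 of Zhuo et al., which computes the filter before normalizing. For a linear encoder, it holds with no condition on the state.

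**Corollary 1.** *Let $z_x=W^\top x$, and suppose that no nonzero homogeneous quartic vanishes on $\mathcal X\subset\mathbb R^d$. Under the cosine loss with injective $\phi$, for almost every $P$, every rest state has rank at most two.*

### 4.2 Linear Networks Can Rest Only by Collapsing

From now on we use the squared loss. Let $z_x=B^\top x$, where $x\in\mathbb R^d$ and $B=W_1\cdots W_L$, with weight decay $\eta$ on every layer. The data enter only through $\Sigma=\mathbb E\,xx^\top\succ0$ and $\Sigma_+=\mathbb E\,x(x^+)^\top$. The negative gradient of the loss in $B$ is
$$R(B)=\Sigma_+B\,a(C)-\Sigma B\,g(C)^2,\qquad C=B^\top\Sigma B.$$

**Theorem 3.** *Let $g,h$ be analytic with $gh$ non-constant. Fix any depth, any widths, any $\eta>0$, and any $\Sigma$ that is not a multiple of the identity. For almost every $\Sigma_+$, every rest state has rank at most one. If $gh$ is injective, a rest state of rank $d$ can exist only when $[\Sigma,\Sigma_+]=0$.*

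This leaves two possibilities: training collapses, or it keeps moving. For the target filters of RDM, we rule out collapse on an open set of data at every weight decay. Take $L=1$, so that
$$\dot W=R(W)-\eta W.\tag{4}$$

**Theorem 4.** *Let $g=1$ and $h(\lambda)=\lambda^{-p/2}$ with $p>0$. Fix $2\le k\le d$, $\eta>0$, and a non-scalar $\Sigma$. For almost every $\Sigma_+$ with $\Sigma\Sigma_++\Sigma_+\Sigma\succ0$, there are $c_1,c_2,c_3>0$ such that every solution of (4) starting with rank $k$ exists for all $t\geq 0$ and eventually satisfies*
$$c_1I\preceq C(t)\preceq c_2I,\qquad \|\dot W(t)\|_F\ge c_3.$$

### 4.3 Training Ends in a Rigid Rotation

We now describe the motion for small $\eta$. Let $2\le k\le d$ and $\phi'>0$. Solve $\Sigma_+v_i=\alpha_i\Sigma v_i$ with $v_i^\top\Sigma v_j=\delta_{ij}$. Assume that $\alpha_1>\dots>\alpha_d$, and that $\alpha_i=\phi(\lambda_i^*)$ for some $\lambda_i^*>0$ whenever $i\le k$. Put
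$$W_*=\big(\sqrt{\lambda_1^*}\,v_1,\dots,\sqrt{\lambda_k^*}\,v_k\big).$$
Let $\Omega_*$ solve (3) at $W=W_*$, with $\eta$ replaced by $1$.

We call the filters *regularized* if they extend to smooth positive functions on $[0,\infty)$, with $\phi'(0)>0$ and $\phi(0)\notin\{\alpha_1,\dots,\alpha_d\}$. Examples are the online filter $(\lambda+\epsilon)^{p/2}$ and the target filter $(\lambda+\epsilon)^{-p/2}$ for small $\epsilon>0$.

**Theorem 5.** *For all sufficiently small $\eta>0$, equation (4) has a solution $W_\eta e^{t\Omega_\eta}$, with $\Omega_\eta$ antisymmetric and*
$$W_\eta=W_*+O(\eta),\qquad \Omega_\eta=\eta\,\Omega_*+O(\eta^2).$$
*Every trajectory starting in a fixed neighborhood of $W_*O(k)$ satisfies*
$$W(t)-W_\eta e^{t\Omega_\eta}Q\to0\tag{5}$$
*exponentially fast, for some $Q\in O(k)$. If the filters are regularized, (5) holds for almost every initialization.*

Generically, the rotation involves as many directions as possible.

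**Corollary 2.** *Let $gh$ be injective. For almost every $(\Sigma,\Sigma_+)$ satisfying the assumptions above and all sufficiently small $\eta>0$, the matrix $\Omega_\eta$ has rank $2\lfloor k/2\rfloor$. Along every trajectory satisfying (5):*

1. *$\|[C_+,a(C)]\|_F$ converges to a positive constant of order $\eta$;*
2. *$\frac1T\int_0^TW(t)\,dt$ converges to zero if $k$ is even, and to a matrix of rank one if $k$ is odd.*

A rigid rotation preserves the loss, the effective rank and the accuracy of a freshly fitted linear probe, so none of these detects it. It does affect procedures that mix different times, such as weight averaging or reusing an old probe. The misalignment is small when $\eta$ is small, which is consistent with the approximate alignment measured by Zhuo et al.

## 5 Principled Placement of the Filter

### 5.1 Online and Target Filters Turn in Opposite Directions

Fix $\phi$ and divide it between the branches by
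$$g=\phi^{(s+1)/2},\qquad h=\phi^{(s-1)/2}.$$
The online design is $s=1$ and the target design is $s=-1$. Every $s$ gives the same $W_*$, but $a=\phi^s$ varies. For $k=2$ and $N=W_*^\top W_*$, the $(1,2)$ entry of (3) gives
$$(\Omega_*)_{12}=\frac{N_{12}\,(\alpha_2^s-\alpha_1^s)}{\alpha_1^sN_{11}+\alpha_2^sN_{22}}.$$
Whenever $v_1\cdot v_2\ne0$, the two designs rotate in opposite directions.

### 5.2 Only an Even Split Removes the Rotation

Let $\Phi'=\phi$, and define
$$E=\tfrac12\operatorname{Tr}\Phi(C)-\tfrac12\operatorname{Tr}C_+.\tag{6}$$
If $gh=1$, then (1) gives $F=-\nabla_ZE$, so training is a gradient flow for every encoder. Equation (3) then forces $\Omega_\eta=0$, and Theorem 5 gives convergence to a rest state of full rank.

This update is already known. It equals the update of the Euclidean IsoLoss with predictor $\phi(C)$, which Halvagal et al. (2023) designed to equalize convergence rates. For $\phi(\lambda)=\lambda$, the function $4E$ is the spectral contrastive loss of HaoChen et al. (2021).

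Theorem 3 adds necessity. Among analytic filters, only those with constant $gh$ can rest at rank two or more on generic anisotropic data with weight decay. Under the cosine loss even this remedy fails, because parts 1 and 2 of Theorem 2 depend only on $g/h$.

## 6 Conclusion

On generic data, a detached spectral filter leaves training without non-degenerate rest states, apart from the explicit exceptions in Theorem 2. For a linear encoder with the squared loss and small weight decay, the representation instead converges up to a perpetual rotation, whose velocity we computed.

Our results concern population dynamics with explicitly computed filters. They do not cover trained predictors, Sinkhorn iterations or batch normalization. For nonlinear networks, we have not excluded the exceptions in Theorem 2 or identified the attractor.

## A Omitted Proofs

### A.1 Proof of Theorem 1

Let $\mathsf f$ be the matrix with rows $f_\vartheta(x)$. Then $Z=\mathsf fW$ and $\dot W=\mathsf f^\top F-\eta W$, so
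$$W^\top\dot W+\eta N=Z^\top F=C_+a(C)-Cg(C)^2.\tag{7}$$
Subtracting the transpose proves part 1.

For part 2, substitute $\dot W=W\Omega$ and multiply (7) on the left by $a(C)$. The right side becomes symmetric. Hence
$$a(C)N(\Omega+\eta I)=(\eta I-\Omega)Na(C),$$
which is (3). Since $C\succ0$, we have $N\succ0$. Both $a(C)N$ and $Na(C)$ therefore have positive eigenvalues, and this Sylvester equation has a unique solution.

Finally, part 1 reads $N\Omega+\Omega N=[C_+,a(C)]$. Its left side vanishes only if $\Omega=0$. ∎

### A.2 Proof of Theorem 2

We use the classical infinitesimal rigidity of a complete graph (see Asimow & Roth, 1978).

**Lemma 1.** *Suppose that the points $t_x$ affinely span $\mathbb R^r$ and that $(u_x-u_{x'})\cdot(t_x-t_{x'})=0$ for all $x,x'$. Then $u_x=\Omega t_x+v$ for a unique antisymmetric $\Omega$ and a unique vector $v$.*

*Proof.* Translate so that $t_{x_0}=u_{x_0}=0$ for one index $x_0$. Then $u_x\cdot t_x=0$, and hence $u_x\cdot t_{x'}=-u_{x'}\cdot t_x$. Choose a basis $t_1,\dots,t_r$ among the points and define $\Omega t_i=u_i$. This map is antisymmetric. For all $x$ and $i$, we have $u_x\cdot t_i=-\Omega t_i\cdot t_x=\Omega t_x\cdot t_i$, so $u_x=\Omega t_x$. Uniqueness follows from affine spanning. ∎

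The real exponential field is o-minimal (Wilkie, 1996). We use three consequences (van den Dries & Miller, 1996). A definable set with empty interior is null. A definable family of nonempty sets has a definable selection. A definable map on an open set is $C^2$ on a dense open subset. The dimension bound in Step 2 is in the spirit of Drusvyatskiy & Lewis (2013).

**Step 1: a smooth family of counterexamples.** Suppose that one part of the theorem fails for a set of $P$ of positive measure. Being a counterexample is a definable, rotation-invariant condition on $(\theta,P)$. We can therefore select counterexamples $\theta(P)$ on an open ball $O$, with constant rank $r$ and
$$C=\operatorname{diag}(\lambda_1,\dots,\lambda_r,0,\dots,0),$$
so that $\theta,Z,F,\lambda$ are $C^2$ functions of $P$. The last $k-r$ columns of $Z$ and $F$ vanish, and we delete them.

Fix $P\in O$. Let $\mathcal P'$ be the space of symmetric matrices whose entries sum to zero. For $\delta P\in\mathcal P'$, let $\delta Z,\delta F,\delta\lambda$ be the directional derivatives of the selected family. The subspace $\mathcal K=\{\delta P:\delta\lambda=0\}$ has codimension $\mu\le r$. For a normalized encoder $\operatorname{Tr}C=1$, so $\mu\le r-1$.

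Let $e$ be the dimension of the space of antisymmetric $r\times r$ matrices commuting with $C$. Finally, put
$$\mathcal V=\{Y\in\mathbb R^{n\times r}:(Y,0)\in\operatorname{range}J\}.$$

**Step 2: the family has few degrees of freedom.** The pairs $(Z(P)Q,F(P)Q)$, for $(P,Q)\in O\times SO(r)$, all come from rest states. On this family, (2) gives $\langle F,dZ\rangle=d\Psi$. Taking the exterior derivative shows that the form
$$\omega\big((Y_1,Y_1'),(Y_2,Y_2')\big)=\langle Y_1',Y_2\rangle-\langle Y_2',Y_1\rangle$$
vanishes on pairs of tangent vectors of the family. The first components of these vectors lie in $\mathcal V$. Hence $\omega$ vanishes on
$$\mathcal I=\{(\delta Z,\delta F):\delta P\in\mathcal P'\}+\{(Z\Omega,F\Omega):\Omega^\top=-\Omega\}+(\{0\}\times\mathcal V^\perp).$$
Since $\omega$ is non-degenerate on a space of dimension $2nr$, we have $\dim\mathcal I\le nr$. Define
$$\mathcal T=\{(\delta Z,\delta F):\delta P\in\mathcal K\}+(\{0\}\times\mathcal V^\perp)\subset\mathcal I.$$

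**Step 3: comparison with the freedom in the data.** Let $\mathcal F(Z,P)$ be the expression (1) with $G,H$ frozen at their present values, and let $\mathcal C(Z,P)=Z^\top DZ$. Both are linear in $P$. Define
$$\pi(Y,Y')=\big(Y'-\partial_Z\mathcal F[Y],\ -\partial_Z\mathcal C[Y]\big).$$
For $\delta P\in\mathcal K$, the matrices $C,G,H$ have zero derivative. The chain rule then gives
$$\pi(\delta Z,\delta F)=\big(\mathcal F(Z,\delta P),\ \mathcal C(Z,\delta P)\big).$$
Also $\pi(0,Y')=(Y',0)$. Let $\mathcal A$ be the space of pairs $(Y,M)\in\mathcal V\times\mathrm{Sym}_r$ such that
$$\langle Y,\mathcal F(Z,\delta P)\rangle+\langle M,\mathcal C(Z,\delta P)\rangle=0\quad\text{for all }\delta P\in\mathcal P'.\tag{8}$$
Taking orthogonal complements shows that $\pi(\mathcal T)$ has codimension at most $\dim\mathcal A+\mu$ in $\mathbb R^{n\times r}\times\mathrm{Sym}_r$.

If an antisymmetric $\Omega$ commutes with $C$, it commutes with $G$ and $H$. Then $\mathcal F(Ze^{s\Omega},P)=Fe^{s\Omega}$ and $\mathcal C(Ze^{s\Omega},P)=C$, so $\pi(Z\Omega,F\Omega)=0$. Thus $\pi$ vanishes on an $e$-dimensional subspace of $\mathcal I$, and
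$$nr-e\ \ge\ \dim\pi(\mathcal T)\ \ge\ nr+\binom{r+1}2-\dim\mathcal A-\mu.\tag{9}$$

**Step 4: elements of $\mathcal A$ are rigid motions.** The left side of (8) equals $\sum_{x,x'}\delta P_{xx'}(u_x\cdot t_{x'}+q_x)$, where
$$\begin{aligned}
u_x&=\Pi_xGy_x/\|Gz_x\|, & q_x&=z_x^\top Mz_x &&\text{(cosine loss)},\\
u_x&=Gy_x, & q_x&=z_x^\top Mz_x-u_x\cdot Gz_x &&\text{(squared loss)}.
\end{aligned}$$
Hence (8) says that $u_x\cdot t_{x'}+u_{x'}\cdot t_x+q_x+q_{x'}$ equals a constant $2c$ for all $x,x'$. The case $x=x'$ gives
$$u_x\cdot t_x+q_x=c.\tag{10}$$
Eliminating $q$ gives $(u_x-u_{x'})\cdot(t_x-t_{x'})=0$. Targets in general position affinely span $\mathbb R^r$, so Lemma 1 yields $u_x=\Omega t_x+v$.

**Step 5: the cosine loss.** Here $u_x\perp Gz_x$, and $Gz_x$ is parallel to $\phi(C)t_x$. The polynomial $(\Omega t+v)\cdot\phi(C)t$ therefore vanishes at all targets. It has no constant term, so general position forces it to be zero. Thus $v=0$ and $[\Omega,\phi(C)]=0$. Since $\phi$ is injective, $\Omega$ commutes with $C$.

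The linear map $(Y,M)\mapsto\Omega$ on $\mathcal A$ therefore has rank at most $e$. On its kernel $u=0$. There each $y_x$ is parallel to $z_x$, and (10) gives $z_x^\top Mz_x=c$. By general position, $c=0$ implies $M=0$. It follows that $\dim\mathcal A\le e+\rho+1$, and (9) gives
$$\rho\ge\binom{r+1}2-\mu-1.$$
With $\mu\le r$, this proves part 2. For a normalized encoder, $\mu\le r-1$ gives $\rho\ge\binom r2\ge1$. But a normalized encoder has $\rho=0$, which proves part 1.

**Step 6: the squared loss.** At rest $\eta W=\mathsf f^\top F$, so the last $k-r$ columns of $W$ vanish, and we delete them too. Equation (7) becomes
$$\eta N=Z^\top F=C_+GH-CG^2.\tag{11}$$
We have $C-C_+=\frac12\mathbb E(z_x-z_{x^+})(z_x-z_{x^+})^\top\succeq0$. Therefore
$$0<\eta N_{ii}\le\lambda_iG_{ii}(H_{ii}-G_{ii}),$$
and $H-G$ is invertible. Equation (10) reads
$$v\cdot(H-G)z_x+z_x^\top(M-G\Omega H)z_x=c.$$
By general position, $v=0$ and $M$ is the symmetric part of $G\Omega H$. Thus $\Omega$ determines $(Y,M)$, and $\dim\mathcal A\le\binom r2$. The right side of (9) is now at least $nr$. Hence $e=0$ and $\mathcal T=\mathcal I$.

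Since $e=0$, the $\lambda_i$ are distinct at $P$ and nearby. Symmetry of (11) gives $[C_+,a(C)]=0$. As $a$ is injective, $C_+$ is diagonal throughout this neighborhood, and so is $Z^\top F$.

Consider $\beta(Y,Y')=Y^\top F+Z^\top Y'$. It sends $(\delta Z,\delta F)$ to the diagonal matrix $\delta(Z^\top F)$. It vanishes on $\{0\}\times\mathcal V^\perp$, because $ZM\in\mathcal V$ for every $r\times r$ matrix $M$. So $\beta$ takes diagonal values on $\mathcal T=\mathcal I$.

In particular, $\beta(Z\Omega,F\Omega)=\eta[N,\Omega]$ is diagonal for every antisymmetric $\Omega$. Its off-diagonal entries are $\eta(N_{ii}-N_{jj})\Omega_{ij}$, so $N$ is a multiple of the identity. This contradicts the choice of a counterexample and proves part 3. ∎

### A.3 Proof of Corollary 1

Consider a rest state of rank $r\ge3$. The map $x\mapsto y=HW^\top x$ is onto the feature span, which we identify with $\mathbb R^r$.

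Suppose that $t^\top Mt+v\cdot t+c$ vanishes at all targets, with $M$ symmetric, and put $M'=M+cI$. Then
$$(y^\top M'y)^2=\|y\|^2(v\cdot y)^2$$
on $\mathcal X$. This is a homogeneous quartic equation in $x$, so it holds identically. If $v\ne0$, the real irreducible polynomial $\|y\|^2$ divides the right side exactly once, which is impossible for a square. Hence $v=0$ and $M'=0$, and the state is in general position.

Now suppose that $U^\top x$ is parallel to $W^\top x$ on $\mathcal X$. The $2\times2$ minors of this pair are quadratic forms whose squares vanish on $\mathcal X$, so they vanish identically. Writing $u_i,w_i$ for the coordinate linear forms, we get $u_iw_j=u_jw_i$. Choose $w_1,w_2$ linearly independent. Then $w_1$ divides $u_1$, so $u_1=cw_1$ and $U=cW$.

Thus $\rho=1<\binom r2-1$, which Theorem 2 excludes for almost every $P$. ∎

### A.4 Proof of Theorem 3

At a rest state,
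$$\eta W_l=(W_1\cdots W_{l-1})^\top R(B)\,(W_{l+1}\cdots W_L)^\top.$$
These equations give the usual balance relations $W_l^\top W_l=W_{l+1}W_{l+1}^\top$, and hence $BB^\top=(W_1W_1^\top)^L$. The equation for $l=1$ then gives $R(B)B^\top=\eta(BB^\top)^{1/L}$.

Suppose that the rank is $r\ge2$. Rotate $B$ so that only its first $r$ columns are nonzero, and delete the others. We obtain $R(B)=\eta B(B^\top B)^{1/L-1}$, that is,
$$\Sigma_+B=Y(B):=\big[\Sigma Bg(C)^2+\eta B(B^\top B)^{1/L-1}\big]a(C)^{-1}.\tag{12}$$
Multiplying by $B^\top$ gives
$$B^\top\Sigma_+B=C\phi(C)+\eta(B^\top B)^{1/L}a(C)^{-1}.\tag{13}$$
The last term must be symmetric. Therefore
$$\Xi(B):=[B^\top B,\ a(B^\top\Sigma B)]=0.$$

The function $\Xi$ is analytic on matrices of full column rank, and it is not identically zero. Indeed, choose a $\Sigma$-unit vector $b_1$ that is not an eigenvector of $\Sigma$. There is a $\Sigma$-unit vector $b_2$ with $b_1^\top\Sigma b_2=0$ and $b_1\cdot b_2\ne0$. Extend these to a $\Sigma$-orthonormal family, and choose positive $\lambda_i$ with $a(\lambda_1)\ne a(\lambda_2)$. The matrix with columns $\sqrt{\lambda_i}\,b_i$ has $\Xi_{12}\ne0$.

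Some $r$ rows of $B$ form an invertible block $B_1$. There are finitely many choices of $r$ and of these rows, so it suffices to treat one, say the first $r$ rows. Equation (12) is preserved by rotations. By polar decomposition, we may assume that $B$ lies in
$$\mathcal B=\Big\{\begin{pmatrix}B_1\\B_2\end{pmatrix}:B_1=B_1^\top\succ0\Big\}.$$
This is a convex open subset of a space of dimension $\binom{r+1}2+r(d-r)$. The set $\{\Xi\ne0\}$ is nonempty, open and rotation invariant, so it meets $\mathcal B$. By analyticity, the zero set of $\Xi$ is null in $\mathcal B$.

Write $\Sigma_+$ in blocks $S_{ij}$, and $Y(B)$ in blocks $Y_1,Y_2$. Equation (12) gives
$$S_{21}=(Y_2-S_{22}B_2)B_1^{-1},\qquad S_{11}=\operatorname{sym}\big[(Y_1-S_{21}^\top B_2)B_1^{-1}\big].$$
These formulas define a smooth map $(B,S_{22})\mapsto\Sigma_+$ from $\mathcal B\times\mathrm{Sym}_{d-r}$ to $\mathrm{Sym}_d$. Both spaces have dimension $\binom{d+1}2$, so the map sends null sets to null sets. Every $\Sigma_+$ under consideration lies in the image of $\{\Xi=0\}\times\mathrm{Sym}_{d-r}$. This proves the first claim.

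If $a$ is injective, $\Xi=0$ implies that $B^\top B$ commutes with $C$. After a rotation both are diagonal, and by (13) so is $B^\top\Sigma_+B$. When $r=d$, the normalized columns of $B$ form an orthonormal basis that diagonalizes both $\Sigma$ and $\Sigma_+$. ∎

### A.5 Proof of Theorem 4

Let $\lambda(t)$ be the smallest or the largest eigenvalue of $C(t)$. It is locally Lipschitz. Let $u$ be a corresponding unit eigenvector and $w=Wu$, so that $w^\top\Sigma w=\lambda$. For almost every $t$,
$$\dot\lambda=u^\top\dot Cu=\lambda^{-p/2}\,w^\top(\Sigma\Sigma_++\Sigma_+\Sigma)w-2w^\top(\Sigma^2+\eta\Sigma)w.$$
Both quadratic forms are positive definite, and so are comparable to $w^\top\Sigma w$. Hence $y=\lambda^{p/2}$ satisfies
$$b_1-b_2y\le\dot y\le b_3-b_4y,$$
with positive constants independent of the trajectory.

The solution therefore stays in a compact set of rank-$k$ matrices and exists for all $t\ge0$. Eventually both extreme eigenvalues satisfy $b_1/(2b_2)\le\lambda^{p/2}\le2b_3/b_4$. These inequalities define a compact set of matrices $W$. For almost every $\Sigma_+$, Theorem 3 shows that the continuous field (4) has no zero on this set. Its norm thus has a positive minimum there. ∎

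### A.6 Proof of Theorem 5

The local claims involve the filters only near $\lambda_1^*,\dots,\lambda_k^*$. After modifying the filters near zero if necessary, we may assume that they are regularized. Take $\Phi(0)=0$ in (6), and view $E$ as a function of $W$. Then
$$\dot W=-\nabla E(W)\,a(C)-\eta W.\tag{14}$$

**Step 1: critical orbits of $E$.** Put $V=(v_1,\dots,v_d)$, $W=VX$, $S=XX^\top$ and $A=\operatorname{diag}(\alpha_i)$. Then
$$2E=\operatorname{Tr}\Phi(S)-\operatorname{Tr}AS.$$
At a critical point, $(\phi(S)-A)X=0$. Thus $AS$ is symmetric, which forces $S=\operatorname{diag}(s_i)$. On the set $I=\{i:s_i>0\}$, which has at most $k$ elements, we have $\phi(s_i)=\alpha_i$. Each such $S$ determines one $O(k)$-orbit, so there are finitely many critical orbits.

The rows of $X$ are $X_i=\sqrt{s_i}\,e_i$ for $i\in I$, with the $e_i$ orthonormal, and zero otherwise. Let $\Pi$ project onto the orthogonal complement of the $e_i$. For a direction $Y$ with rows $Y_j$, put $\Delta=XY^\top+YX^\top$. Let $\phi[s,s']>0$ be the divided difference of $\phi$, with $\phi[s,s]=\phi'(s)$. The second derivative of $E$ along $X+tY$ is
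$$\tfrac12\sum_{i,j}\phi[s_i,s_j]\Delta_{ij}^2+\operatorname{Tr}\big((\phi(S)-A)YY^\top\big).$$
For $i\in I$ and $j\notin I$, we have $\phi[s_i,0]\Delta_{ij}^2=(\alpha_i-\phi(0))(e_i\cdot Y_j)^2$. The second derivative therefore equals
$$\tfrac12\sum_{i,j\in I}\phi[s_i,s_j]\Delta_{ij}^2+\sum_{j\notin I}\Big(\sum_{i\in I}(\alpha_i-\alpha_j)(e_i\cdot Y_j)^2+(\phi(0)-\alpha_j)\|\Pi Y_j\|^2\Big).$$

This is a combination of squares of independent linear forms with nonzero coefficients. Its kernel is given by $Y_j=0$ for $j\notin I$ and $\Delta_{ij}=0$ for $i,j\in I$, which is the tangent space of the orbit. If $I=\{1,\dots,k\}$, then $\Pi=0$ and all remaining coefficients are positive. Any other $I$ of size $k$ gives a negative coefficient $\alpha_i-\alpha_j$. If $|I|<k$, then $\Pi\neq0$, and some $j\le k$ outside $I$ gives $\phi(0)-\alpha_j<0$.

At $\eta=0$, the Jacobian of (14) at a critical point is minus the product of a positive definite operator and $\nabla^2E$. It is therefore diagonalizable, with real eigenvalues and the inertia of $-\nabla^2E$. Its eigenvalues transverse to each orbit are nonzero, and they are all negative only on $W_*O(k)$.

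**Step 2: reduction near an orbit.** We follow Krupa (1990). Let $W_0$ be critical and let $\mathcal N$ be the normal space of its orbit. Let $\mathfrak m$ be a complement of $\{\Omega:W_0\Omega=0\}$ in the antisymmetric matrices. For small $Y\in\mathcal N$, there is a unique smooth decomposition
$$R(W_0+Y)-\eta(W_0+Y)=\xi(Y,\eta)+(W_0+Y)\Omega(Y,\eta),\qquad \xi\in\mathcal N,\ \Omega\in\mathfrak m.$$
By equivariance, solutions near the orbit have the form $W=(W_0+Y)Q$, where
$$\dot Y=\xi(Y,\eta),\qquad \dot Q=\Omega(Y,\eta)Q,$$
and $\|Y\|_F$ is the distance to the orbit. By Step 1, $Y=0$ is a hyperbolic zero of $\xi(\cdot,0)$.

The stable manifold theorem with parameters (Teschl, 2012, §9.2) gives an $\varepsilon>0$ with the following property for all small $\eta$. The $\varepsilon$-ball contains a unique zero $Y_\eta$ of $\xi(\cdot,\eta)$, which is smooth in $\eta$. Forward orbits that stay in the ball lie on its stable manifold and converge to it exponentially.

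For $W_0=W_*$, this zero attracts a fixed smaller ball. Put $W_\eta=W_*+Y_\eta$ and $\Omega_\eta=\Omega(Y_\eta,\eta)$. Along a trajectory converging to $Y_\eta$,
$$\tfrac d{dt}\big(e^{-t\Omega_\eta}Q\big)=e^{-t\Omega_\eta}\big(\Omega(Y,\eta)-\Omega_\eta\big)Q$$
decays exponentially. This proves (5). Theorem 1 applies at $W_\eta=W_*+O(\eta)$ and gives $\Omega_\eta=\eta\Omega_*+O(\eta^2)$.

For every other critical orbit, the stable manifold has positive codimension in $\mathcal N$. The points whose forward trajectories stay within $\varepsilon$ of that orbit form a rotation-invariant set, which meets the slice $W_0+\mathcal N$ near $W_0$ in a null set. Since $(Y,\Omega)\mapsto(W_0+Y)e^\Omega$ is a local diffeomorphism on $\mathcal N\times\mathfrak m$, the whole set is null. So are its preimages under the flow at integer times.

**Step 3: every trajectory eventually stays near one orbit.** Since $C_+\preceq\alpha_1C$ and $\sup\phi>\alpha_1$, both $E$ and
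$$\langle\nabla E,W\rangle\ge\operatorname{Tr}\big(C(\phi(C)-\alpha_1I)\big)$$
tend to infinity with $\|W\|_F$. By (14), every trajectory enters and remains in one compact sublevel set $K$ of $E$, which can be chosen independently of $\eta\ge0$.

Let $U_\delta$ be the closed $\delta$-neighborhood of the critical set. Shrink $\varepsilon$ so that distinct orbits have disjoint $\varepsilon$-neighborhoods. Choose $a_0,a_1>0$ with $a_0I\preceq a(C)\preceq a_1I$ on $K$. For each $\delta<\varepsilon/2$ and all small enough $\eta$, equation (14) gives
$$\dot E\le-\tfrac{a_0}2\|\nabla E\|_F^2,\qquad \|\dot W\|_F\le2a_1\|\nabla E\|_F\qquad\text{on }K\setminus U_\delta.$$
Hence every trajectory visits $U_\delta$ at arbitrarily late times. Moreover, crossing $U_\varepsilon\setminus U_{\varepsilon/2}$ lowers $E$ by at least some $\kappa>0$ independent of $\delta$ and $\eta$.

Choose $\delta$ so that, on $U_\delta$, the value of $E$ is within $\kappa/3$ of its value on the nearest orbit. An excursion from $U_\delta$ that leaves $U_\varepsilon$ then ends near an orbit with a strictly smaller value of $E$. Every other excursion returns to the same orbit. There are finitely many orbits, so the trajectory eventually stays within $\varepsilon$ of one of them. By Step 2, for almost every initialization this orbit is $W_*O(k)$, and (5) holds. ∎

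### A.7 Proof of Corollary 2

Fix the $\alpha_i$, and put $a_i=a(\lambda_i^*)$. These numbers are distinct. By (3), $\Omega_*$ is a rational function of the invertible matrix $V$.

Choose $V$ so that, among distinct indices $i,j\le k$, we have $v_i\cdot v_j\ne0$ exactly for the pairs $\{1,2\},\{3,4\},\dots$. Then $\Omega_*$ is block diagonal, and the block of such a pair has off-diagonal entry
$$\frac{N_{ij}(a_j-a_i)}{a_iN_{ii}+a_jN_{jj}}\ne0.$$
So a minor of order $2\lfloor k/2\rfloor$ is a nonzero rational function of $V$, and $\Omega_*$ has maximal rank for almost every $(V,\alpha)$. The map
$$(V,\alpha)\mapsto(\Sigma,\Sigma_+)=(V^{-\top}V^{-1},\ V^{-\top}AV^{-1})$$
is smooth between spaces of dimension $d^2+d$, so the exceptional data form a null set. As $\Omega_\eta/\eta\to\Omega_*$, the matrix $\Omega_\eta$ also has maximal rank for small $\eta>0$.

By (5) and Theorem 1, $\|[C_+,a(C)]\|_F$ tends to $\|N_\eta\Omega_\eta+\Omega_\eta N_\eta\|_F=\Theta(\eta)$, where $N_\eta=W_\eta^\top W_\eta$. Finally, the time average of $e^{t\Omega_\eta}$ tends to the orthogonal projection onto $\ker\Omega_\eta$, which has rank $k\bmod2$. Since $W_\eta$ has full column rank, (5) gives the last claim. ∎

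## B Comparison to Related Work

**Comparison with Zhuo et al. (2023).** Their alignment lemma assumes isotropic data. In that case $N$ is proportional to $C$, and the right side of (3) vanishes. Corollary 2 shows that exact alignment does not survive generic anisotropy with weight decay. Section 5 shows that their two placements of the filter, which create the same spectral ratio, have different long-time dynamics.

**Comparison with Ponce et al. (2026) and Arbel et al. (2026).** Ponce et al. show that a trained linear predictor has maximal-rank equilibria for small weight decay, after an arbitrarily small perturbation of the data. Arbel et al. prove convergence when the penalty is the $L^2$ norm of the features, which for a linear encoder agrees with weight decay when $\Sigma=I$. Their analysis also uses a trace-type Lyapunov function. Theorems 2 and 3 show that for filters computed from $C$ alone, existence itself fails.

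**Comparison with Field (1980) and Krupa (1990).** Their genericity statements allow arbitrary equivariant perturbations of the vector field. Here the algorithm is fixed and only the data vary, so those statements do not decide the question. For example, (4) with $\eta=0$ is generally not a gradient flow, yet $W_*$ is a rest state for all data considered in Section 4.3. Our results show that weight decay or the cosine loss is enough to produce the obstruction.
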